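# When do small gradient functions certify a structure? A sharp threshold at condition number two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based structure learning removes a variable, an interaction or a nonlinear effect when the corresponding derivative has a small $L^2$ norm. We ask whether the sum of the discarded squared norms bounds the squared distance to the selected model when the covariates are dependent. For Gaussian covariates with $I\preceq\Sigma\preceq\kappa I$ and derivatives of order at most two, the best constant valid for all dimensions and all models is exactly $\kappa/(2-\kappa)$ when $\kappa<2$. The worst-case constant grows polynomially in the clique number of the selected interaction graph when $\kappa=2$, and exponentially when $\kappa>2$. For derivatives of order $q$ the threshold is $q/(q-1)$. The bound below the threshold extends to truncated Gaussian, pairwise Markov and latent factor designs. It fails for general log-concave designs, however close their curvature is to the identity. A finite-sample certificate for kernel-based M-regression follows.

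## 1 Introduction

Nonparametric models become easier to fit and interpret once some variables, interactions or nonlinear effects have been removed. Derivatives of the target function indicate what to remove (Rosasco et al., 2013). He, Ge and Feng (2019) turn this idea into one procedure for a large family of convex losses. They fit an unstructured kernel M-estimator, compute the empirical norms of its first- and second-order gradient functions, and discard those below a threshold. Their selection theorems assume that the true gradient functions either vanish or exceed a minimal signal level. In practice the discarded functions are small without being zero. *Does a small total of discarded norms guarantee that the function is close to one having the selected structure exactly?*

For independent covariates the answer is yes. Poincaré inequalities bound total Sobol' indices by first derivatives (Sobol' and Kucherenko, 2009; Lamboni et al., 2013) and total interaction indices by mixed derivatives (Roustant et al., 2014). Ba et al. (2024) give related bounds on a box. For dependent covariates, the first-order question is answered by the Gaussian Poincaré inequality (Zahm et al., 2020), or more generally by that of Brascamp and Lieb (1976). Iterating these inequalities handles the case where the entire Hessian is discarded. Interaction selection discards an arbitrary part of the Hessian, and the arguments for that case rely on the orthogonal ANOVA decomposition, which dependence destroys.

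This paper determines how much dependence a dimension-free guarantee can tolerate. There are four contributions.

(i) For Gaussian designs we find the exact threshold, which is condition number two for second derivatives, and the exact constant below it.

(ii) Above the threshold we prove exponential upper and lower bounds in the clique number. The lower bound already holds for equicorrelated covariates whose correlation is of order $1/p$.

(iii) We extend the sharp bound to a class of non-Gaussian designs, and show that curvature bounds alone cannot replace the defining assumption.

(iv) We bound the error caused by a data-dependent choice of structure, with no minimal signal condition.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2 Preambles and Methodology

### 2.1 Structures defined by discarded gradient functions

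Let $x$ have law $\rho$, with a positive density on a product $\mathcal X\subseteq\mathbb R^p$ of open intervals. Write $\|\cdot\|$ for the $L^2(\rho)$ norm and $e_l$ for the $l$th unit vector. A *pattern of order $q$* is a set $\mathcal D$ of multi-indices $\alpha$ with $1\le|\alpha|\le q$. It lists the discarded gradient functions and defines the model
$$\mathcal F_{\mathcal D}=\{h\in L^2(\rho):\partial^\alpha h=0\text{ on }\mathcal X\text{ for all }\alpha\in\mathcal D\},$$
with derivatives taken in the sense of distributions.

**Example 2.1.** In sparse learning, $\mathcal D$ contains $e_l$ for each discarded variable.

**Example 2.2.** In interaction selection, $\mathcal D$ also contains $e_l+e_k$ for each discarded pair. The retained variables and pairs form a graph, and smooth members of $\mathcal F_{\mathcal D}$ are sums of functions of its cliques.

**Example 2.3.** In model identification, $\mathcal D$ contains $e_l+e_k$ for all $k$, including $k=l$, whenever $x_l$ is declared linear.

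Let $\mathcal I$ be the set of multi-indices $m$ such that $m\ge\alpha$ coordinatewise for some $\alpha\in\mathcal D$. The model contains the monomial $x^m$ exactly when $m\notin\mathcal I$. Let $\bar\alpha$ be the coordinatewise maximum of $\mathcal D$, and define the *width*
$$\omega(\mathcal D)=\max\{|m|:m\le\bar\alpha,\ m\notin\mathcal I\}.$$
For a pattern of order two, the width is at most the clique number of the retained graph.

### 2.2 The cost and the score of a structure

Call $f\in C^q(\mathcal X)$ *admissible* if it and its derivatives up to order $q$ are bounded by a polynomial. Define
$$\Delta_{\mathcal D}(f)=\inf_{h\in\mathcal F_{\mathcal D}}\|f-h\|^2,\qquad S_{\mathcal D}(f)=\sum_{\alpha\in\mathcal D}\frac{\|\partial^\alpha f\|^2}{\alpha!}.$$
The first quantity is the cost of imposing the structure. The second is the score that a gradient-based procedure estimates. We seek the best constant in
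$$\Delta_{\mathcal D}(f)\le C\,S_{\mathcal D}(f).\tag{1}$$

## 3 Statistical Properties

### 3.1 The threshold for Gaussian designs

After a common rescaling, a covariance matrix with condition number at most $\kappa$ satisfies $I\preceq\Sigma\preceq\kappa I$. Let $C_q(\kappa,\omega)$ be the least constant for which (1) holds in every dimension, for every such Gaussian design, every pattern of order $q$ and width at most $\omega$, and every admissible $f$.

**Theorem 1.** *Let $q\ge2$ and $\kappa_q=q/(q-1)$. Below, $c>0$ depends only on $q$ and $\kappa$. The upper bounds hold for all $\omega\ge1$, and the lower bounds for all large $\omega$.*

*(i) If $1\le\kappa<\kappa_q$, then*
$$\sup_\omega C_q(\kappa,\omega)=\frac{\kappa}{q-(q-1)\kappa}.$$

*(ii) If $\kappa=\kappa_q$, then $c\sqrt\omega\le C_q(\kappa,\omega)\le1+2e(\omega+1)$.*

*(iii) If $\kappa>\kappa_q$, then $e^{c\omega}\le C_q(\kappa,\omega)\le(2q\kappa)^{\omega+1}$.*

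*These statements remain true if only equicorrelated designs and patterns $\mathcal D\subseteq\{0,1\}^p$ are allowed.*

For $q=1$, the Gaussian Poincaré inequality gives the constant $\kappa$ with no restriction. The threshold therefore first appears with second derivatives. Below it, every interaction graph is certified with the same constant. Above it, graphs with bounded clique number still have a dimension-free guarantee.

The next result describes the failure above the threshold. Divide $p=kd$ variables into $k$ groups of size $d\ge q$. The *group pattern* consists of the indicator vectors of the $q$-element subsets of each group. Its width is $(q-1)k$. For $q=2$, it forbids interactions within groups and permits all others.

**Theorem 2.** *Let $q\ge2$ and $\kappa>\kappa_q$. There exist $d$ and $c>0$ such that the following holds for all large $k$. For the group pattern and the design $N(0,I+(\kappa-1)\mathbf 1\mathbf 1^T/p)$, some polynomial $f$ satisfies*
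$$\Delta_{\mathcal D}(f)=\|f\|^2=1,\qquad\sum_{m\in\mathcal I,\ |m|\le cp}\frac{\|\partial^mf\|^2}{m!}\le e^{-cp}.$$

The selected model thus explains none of $f$, although every discarded gradient function is exponentially small. Adding the scores of all forbidden derivatives up to order $cp$ does not reveal the error.

### 3.2 Guarantees for non-Gaussian designs

The following assumption says that the covariates are independent given a latent vector whose posterior is concentrated.

**Assumption 1.** We have $Ee^{c|x|}<\infty$ for some $c>0$. There are functions $V_l\in C^2$ with $V_l''\ge1$, and a random vector $s\in\mathbb R^p$, such that:

1. given $s$, the density of $x$ on $\mathcal X$ is proportional to $\prod_l\exp\{s_lx_l-V_l(x_l)\}$;
2. for almost every $x$, $\operatorname{Var}(h(s)\mid x)\le\beta E(|\nabla h(s)|^2\mid x)$ for all smooth, conditionally square-integrable $h$.

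The Brascamp–Lieb inequality gives $\operatorname{Var}(h)\le\lambda^{-1}E|\nabla h|^2$ under any density $e^{-V}$ on a convex set with $\nabla^2V\succeq\lambda I$. Assumption 1 therefore covers the following designs.

- **Pairwise Markov designs.** The density is proportional to $\exp\{x^TJx/2-\sum_lV_l(x_l)\}$, with $0\preceq J\preceq\beta I$ and $\beta<1$. Take $s\mid x\sim N(Jx,J)$.
- **Gaussian designs conditioned on a box.** If $I\preceq\Sigma\preceq\kappa I$, take $J=I-\Sigma^{-1}$ above, so that $\beta=1-1/\kappa$.
- **Factor designs.** Let $x=s+\xi$, where $\xi\sim N(0,I)$ is independent of $s$, and $s$ has density $e^{-U}$ with $\nabla^2U\succeq(\kappa-1)^{-1}I$. Again $\beta=1-1/\kappa$.

**Theorem 3.** *Suppose Assumption 1 holds with $q\beta<1$. For every pattern of order $q$ and every admissible $f$,*
$$\Delta_{\mathcal D}(f)\le\frac{S_{\mathcal D}(f)}{1-q\beta}.$$

Theorem 1 shows that neither the constant nor the range of $\beta$ can be improved. For $q=1$, the condition $\beta<1$ is the spectral condition of Bauerschmidt and Bodineau (2019) and Eldan, Koehler and Zeitouni (2022) for spin systems. We borrow the decomposition into product measures from the former. Derivatives of order $q$ reduce the permitted coupling by exactly a factor of $q$.

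The Brascamp–Lieb inequality suggests that bounds on $\nabla^2V$ alone might suffice. They do not.

**Theorem 4.** *For all $\varepsilon>0$ and $C<\infty$, there exist $p$ and a smooth density $e^{-V}$ on $\mathbb R^p$, with $\|\nabla^2V-I\|_{\rm op}\le\varepsilon$ everywhere, for which (1) fails for the pattern $\{2e_1,\dots,2e_p\}$.*

### 3.3 A guarantee for kernel-based M-regression

Let $x^{(1)},\dots,x^{(n)}$ be independent copies of $x$, and let $\widehat S_{\mathcal D}$ be the score computed with empirical norms. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel $K$.

**Assumption 2.** We have $K\in C^4(\mathcal X\times\mathcal X)$, and $b_\alpha=\sup_x\|\partial^\alpha K_x\|_K$ is finite for $|\alpha|\le2$.

Put $b=\sum_{1\le|\alpha|\le2}b_\alpha^2/\alpha!$. For the Gaussian kernel with bandwidth $\sigma$, this equals $p/\sigma^2+p(p+2)/(2\sigma^4)$.

**Theorem 5.** *Suppose Assumption 2 holds. Let $C_{\mathcal D}=(1-2\beta)^{-1}$ under Assumption 1 with $\beta<1/2$, or $C_{\mathcal D}=C_2(\kappa,\omega(\mathcal D))$ for a Gaussian design with $I\preceq\Sigma\preceq\kappa I$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal H_K$ and all patterns of order two,*
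$$\Delta_{\mathcal D}(f)\le C_{\mathcal D}\left\{\widehat S_{\mathcal D}(f)+b\|f\|_K^2\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}\right\}.$$

This applies to the kernel M-estimator $\widehat f$ and its selected pattern $\widehat{\mathcal D}$, however the tuning parameters were chosen. For a $c_L$-Lipschitz loss, the selected model contains a function whose risk exceeds that of $\widehat f$ by at most $c_L\Delta_{\widehat{\mathcal D}}(\widehat f)^{1/2}$. Nothing is assumed about the true target function, so the hinge loss is covered.

## 4 Discussion

For Gaussian designs, Hessian scores certify all structures uniformly exactly when the condition number is restricted to a value below two. Three questions remain. At the threshold, we have not determined the rate between $\sqrt\omega$ and $\omega$. Our bound in terms of width is proved only for Gaussian designs. Finally, the functions in Theorem 2 are polynomials whose degree grows with $p$, and we do not know whether uniformly bounded targets have the same threshold.

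## Supplementary Material

We drop the subscript $\mathcal D$ and put $\bar q=q-1$ and $\gamma^2=\kappa-1$.

One counting fact drives both upper bounds. For $m\in\mathcal I$, let $\Lambda(m)=\{l:m_l\ge1,\ m-e_l\notin\mathcal I\}$. If $m\ge\alpha\in\mathcal D$ and $l\in\Lambda(m)$, then $m_l=\alpha_l$. Hence
$$m_l\le\bar\alpha_l\ \text{ for }l\in\Lambda(m),\qquad\sum_{l\in\Lambda(m)}m_l\le q.\tag{2}$$

### S1 Gaussian notation

By translation, assume that $x=\xi+B\zeta$, where $(\zeta,\xi)$ is standard normal and $BB^T=\Sigma-I$. Thus $\|B\|_{\rm op}\le\gamma$.

We represent a polynomial in $(\zeta,\xi)$ by its *symbol*, obtained by replacing each product of monic Hermite polynomials $\mathrm{He}_j(\zeta)\mathrm{He}_m(\xi)$ by $t^jz^m$. This identification commutes with partial derivatives. Distinct monomials are orthogonal, and $\|t^jz^m\|^2=j!\,m!$.

The operator
$$a=\nabla_t-B^T\nabla_z$$
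is the gradient in $\zeta$ at fixed $x$. A polynomial is a function of $x$ exactly when $a$ annihilates it, that is, when its symbol has the form $H(z+Bt)$. On such functions $\partial_x=\partial_z$.

Let $\mathcal K$ be the span of the $t^jz^m$ with $m\notin\mathcal I$, and $\mathcal K_M$ its homogeneous part of degree $M$. Let $P$ delete all other monomials. Every partial derivative preserves $\mathcal K$.

By Gaussian integration by parts, homogeneous differential operators with constant coefficients act on Hermite expansions degree by degree. It follows that $\mathcal K\cap\ker a\subseteq\mathcal F$, and that
$$\text{the degree-}M\text{ Hermite component of each }h\in\mathcal F\text{ lies in }\mathcal K_M\cap\ker a.\tag{3}$$
For the same reason, the Hermite truncations of an admissible $f$ are polynomials in $x$ that converge to $f$ and have score at most $S(f)$. It suffices to prove the Gaussian upper bounds for polynomials.

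### S2 Upper bounds in Theorem 1

We show that every $\tau\ge1$ with $\tau>\bar q\gamma^2$ satisfies
$$C_q(\kappa,\omega)\le1+\frac{q\gamma^2\tau^\omega}{1-\bar q\gamma^2/\tau}.\tag{4}$$
The choices $\tau=1$, $\tau=1+1/\omega$ and $\tau=2q\kappa$ give the three upper bounds. We use the commutator method of Hörmander (1965) in a modified norm.

Keep the monomials orthogonal, but set
$$\|t^jz^m\|_*^2=j!\,m!\,\tau^{|m\wedge\bar\alpha|}.$$
On $\mathcal K$ we have $\|\cdot\|^2\le\|\cdot\|_*^2\le\tau^\omega\|\cdot\|^2$. Let $\dagger$ denote the adjoint for this inner product on all polynomials.

In the normalized monomial basis, $\partial_l=\partial_{z_l}$ lowers $m_l$ by one and multiplies by $\sqrt{w_l(m_l)}$. Here $w_l(j)=j/\tau$ for $j\le\bar\alpha_l$, and $w_l(j)=j$ otherwise. All increments of $w_l$ are at least $1/\tau$, so $[\partial_l,\partial_l^\dagger]\succeq\tau^{-1}I$. Operators in different variables commute. By (2),
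$$\sum_l\|P\partial_lr\|_*^2\le\frac q\tau\|r\|_*^2\qquad\text{whenever }Pr=0.\tag{5}$$

Take $F\in\mathcal K$ and put $v=aF$. Since $a_iv_j=a_jv_i$,
$$\|a^\dagger v\|_*^2=\sum_{i,j}\|a_iv_j\|_*^2+\sum_{i,j}\langle[a_i,a_j^\dagger]v_j,v_i\rangle_*\ge\|v\|_*^2+\tau^{-1}\|Bv\|_*^2.$$
Multiplication by $t_i$ preserves $\mathcal K$, so $(I-P)a^\dagger v=-(I-P)\sum_l\partial_l^\dagger(Bv)_l$. By the adjoint form of (5), its squared norm is at most $(q/\tau)\|Bv\|_*^2$. Subtracting gives
$$\|Pa^\dagger aF\|_*^2\ge(1-\bar q\gamma^2/\tau)\|aF\|_*^2.$$
The operator $Pa^\dagger a$ is positive semidefinite on each finite-dimensional space $\mathcal K_M$. The last inequality shows that its nonzero eigenvalues are at least $1-\bar q\gamma^2/\tau$. Hence some $h\in\mathcal K\cap\ker a$ satisfies
$$\|F-h\|^2\le\frac{\tau^\omega\|aF\|^2}{1-\bar q\gamma^2/\tau}.\tag{6}$$

Now let $f$ be the symbol of a polynomial in $x$, and put $F=Pf$ and $r=f-F$. The score weights the normalized monomial with index $m$ by $\sum_{\alpha\in\mathcal D}\binom m\alpha$, which is at least one on $\mathcal I$. Thus $\|r\|^2\le S(f)$.

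Since $af=0$, we have $aF=-Par=B^TP\nabla_zr$. Inequality (5) with $\tau=1$ gives $\|aF\|^2\le q\gamma^2\|r\|^2$. Finally $\Delta(f)\le\|r\|^2+\|F-h\|^2$, and (6) proves (4). ∎

### S3 Lower bounds in Theorem 1(i) and (ii)

Take $B=\gamma u$ with $u=p^{-1/2}\mathbf 1$, so that $t$ is scalar. Put $\ell=u^Tz$. Identify $H(z)$ with the function of $x$ whose symbol is $H(z+\gamma tu)$, and write $\|H\|_\kappa$ for the norm of that function.

Expand $H=\sum_i\ell^iH_i$ with $\partial_uH_i=0$. Taylor expansion in $t$ and rotation invariance give
$$\|H\|_\kappa^2=\sum_j\frac{\gamma^{2j}}{j!}\|\partial_u^jH\|^2=\sum_i\kappa^i\,i!\,\|H_i\|^2=\langle H\circ\Sigma,H\rangle.\tag{7}$$
In particular, $\|H\|\le\|H\|_\kappa\le\kappa^{M/2}\|H\|$ when $H$ has degree $M$.

*Step 1: repeated derivatives.* Let $p=k$ and $\mathcal D=\{qe_1,\dots,qe_k\}$, which has width $\bar qk$. Put
$$G=\prod_lz_l^{\bar q},\qquad H=\ell G.$$
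Every monomial in $z$ of degree $\bar qk+1$ has an exponent at least $q$. By (3), $H$ is orthogonal to $\mathcal F$, so $\Delta(H)=\|H\|_\kappa^2$.

Let $N_1,\dots,N_k$ be the occupation numbers of $j$ balls thrown uniformly into $k$ boxes. Expanding $\partial_u^jG$ in (7) gives
$$\frac{\|G\|_\kappa^2}{(\bar q!)^k}=Z_k(\kappa):=\sum_j\eta_j(\bar q\gamma^2)^j,\qquad\eta_j=\bar q^{-j}E\prod_l\binom{\bar q}{N_l}.$$
The product is at most $\bar q^j$, with equality when no box contains two balls. Thus $1-j^2/(2k)\le\eta_j\le1$. Let $\widetilde Z_k\le Z_k$ be the same series with $1\{N_k=0\}$ inserted in the expectation.

By (7), $\|\ell G\|_\kappa^2=(\bar q!)^k\kappa(\kappa Z_k)'$. Also $\partial_l^qH=k^{-1/2}q!\,G/z_l^{\bar q}$, so $S(H)=q(\bar q!)^k\widetilde Z_k$. Therefore
$$\frac{\Delta(H)}{S(H)}=\frac{\kappa(Z_k+\kappa Z_k')}{q\widetilde Z_k}.\tag{8}$$

If $\bar q\gamma^2<1$, dominated convergence gives $Z_k,\widetilde Z_k\to(q-\bar q\kappa)^{-1}$ and $Z_k'\to\bar q(q-\bar q\kappa)^{-2}$. Then (8) tends to $\kappa/(q-\bar q\kappa)$, which proves (i).

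If $\bar q\gamma^2=1$, then $Z_k=\sum_j\eta_j\ge\sqrt k/2$. Since $0\le\eta_j\le1$, we have $Z_k'=\bar q\sum_jj\eta_j\ge\bar qZ_k(Z_k-1)/2$. Thus (8) is at least $c\sqrt k$, which proves (ii).

*Step 2: mixed derivatives only.* Fix $k$ and $H$, take the group pattern in dimension $kd$, and let $d\to\infty$.

For a polynomial $Q$ in $k$ variables, obtain $Q^\sharp$ by replacing $z_l$ by $d^{-1/2}$ times the sum of the variables in group $l$. This substitution preserves both norms and commutes with composition by $\Sigma$. Let $Q^\flat$ be the square-free part of $Q^\sharp$. For $Q=z^m$,
$$\frac{\|Q^\flat\|^2}{\|Q^\sharp\|^2}=\prod_l\frac{d(d-1)\cdots(d-m_l+1)}{d^{m_l}}\longrightarrow1.$$
Hence $Q^\sharp-Q^\flat\to0$ in both norms for every fixed $Q$.

All monomials of $(H\circ\Sigma)^\flat$ have indices in $\mathcal I$. If $Q'$ has no such monomials, then (7) gives, uniformly in $Q'$,
$$\langle H^\sharp,Q'\rangle_\kappa=\langle(H\circ\Sigma)^\sharp-(H\circ\Sigma)^\flat,Q'\rangle=o(1)\|Q'\|_\kappa.$$
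By (3), $\Delta(H^\flat)\to\|H\|_\kappa^2$.

If $\alpha$ indicates a $q$-subset of group $l$, then $\partial^\alpha H^\flat=d^{-q/2}(\partial_l^qH)^\flat$. Since $\binom dqd^{-q}\to1/q!$, we also have $S(H^\flat)\to S(H)$. The ratio (8) is therefore approached by group patterns of the same width. ∎

### S4 Proof of Theorem 2 and the lower bound in Theorem 1(iii)

Keep $B=\gamma u$ and take the group pattern. The adjoint of $a:\mathcal K_M\to\mathcal K_{M-1}$ in the original norm is
$$a^*Q=P\{(t-\gamma\ell)Q\}.$$
It is injective, as one sees from the highest power of $t$. We show that its least singular value is exponentially small.

*Step 1: a telescoping sum.* Put $W_i=\gamma^it^{M-i}P\ell^i$. Since $P(\ell P\ell^i)=P\ell^{i+1}$, we have $a^*(W_i/t)=W_i-W_{i+1}$ for $i<M$. For $i_0<i_1<i_2<M$, the polynomial $Q=\sum_{i_0\le i<i_2}W_i/t$ therefore satisfies
$$\frac{\|a^*Q\|^2}{\|Q\|^2}\le M\,\frac{\|W_{i_0}\|^2+\|W_{i_2}\|^2}{\|W_{i_1}\|^2}.\tag{9}$$
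Writing $[y^i]$ for the coefficient of $y^i$, the multinomial theorem gives
$$\|W_i\|^2=\gamma^{2i}(M-i)!\,(i!)^2k^{-i}\,[y^i]\Psi_d(y)^k,\qquad\Psi_d(y)=\sum_{j\le\bar q}\binom dj(e^{y/d}-1)^j.$$

*Step 2: an interior maximum.* Let $M=\lfloor\mu k\rfloor$ and $i=\lfloor\theta k\rfloor$, where $0<\theta<\bar q<\mu$. Let $y_d>0$ solve $y\Psi_d'(y)/\Psi_d(y)=\theta$.

The coefficient above equals $\Psi_d(y_d)^ky_d^{-i}$ times the probability that a sum of $k$ independent, identically distributed integer variables equals $i$. These variables have mean $\theta$, finite variance and span one. By the local limit theorem, that probability is of order $k^{-1/2}$. With $\phi(v)=v\log v-v$, Stirling's formula gives
$$\frac1k\log\frac{\|W_i\|^2}{k^M}\longrightarrow\Phi_d(\theta)=\phi(\mu-\theta)+2\phi(\theta)+\theta\log\gamma^2+\log\Psi_d(y_d)-\theta\log y_d.$$

As $d\to\infty$, $\Psi_d$ and its derivative converge locally uniformly to $\Psi(y)=\sum_{j\le\bar q}y^j/j!$ and its derivative. The function $y\Psi'/\Psi$ increases strictly from $0$ to $\bar q$. Hence $y_d\to y$, where $y\Psi'(y)/\Psi(y)=\theta$, and $\Phi_d$ converges pointwise to the corresponding function $\Phi$. Differentiating,
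$$\Phi'(\theta)=\log\frac{\gamma^2\theta^2}{y(\mu-\theta)}.$$
This has the sign of $R(\theta)-\mu$, where $R(\theta)=\theta+\gamma^2\theta^2/y$. As $y\to\infty$,
$$\theta=\bar q-\frac{\bar q}y+O(y^{-2}),\qquad R(\theta)=\bar q+\frac{\bar q(\bar q\gamma^2-1)}y+O(y^{-2}).$$

The hypothesis $\kappa>\kappa_q$ means $\bar q\gamma^2>1$. We can thus choose $\theta_0$ with $R(\theta_0)>\bar q$, then $\mu\in(\bar q,R(\theta_0))$, and then $\theta_2\in(\theta_0,\bar q)$ with $R(\theta_2)<\mu$.

Now $\Phi'(\theta_0)>0>\Phi'(\theta_2)$, so some $\theta_1\in(\theta_0,\theta_2)$ satisfies $\Phi(\theta_1)>\max\{\Phi(\theta_0),\Phi(\theta_2)\}$. Fix $d$ so large that the same inequality holds for $\Phi_d$. By (9), the least eigenvalue $\epsilon$ of $aa^*$ satisfies $0<\epsilon\le e^{-c_1k}$ for some $c_1>0$ and all large $k$.

*Step 3: a function of $x$.* Apply $a^*$ to a corresponding eigenvector and normalize. This gives $F\in\mathcal K_M$ with $\|F\|=1$ and $\|aF\|^2=\epsilon$. Since $F$ is in the range of $a^*$, (3) gives $F\perp\mathcal F$.

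Let $f=E(F\mid x)$. Then $f\perp\mathcal F$ as well. Given $x$, the variable $\zeta$ is normal with mean linear in $x$ and variance $1/\kappa$. Thus $f$ is a polynomial of degree at most $M$, and the Gaussian Poincaré inequality gives $\|F-f\|^2\le\epsilon$. In particular $\|f\|^2\ge1-\epsilon$.

For $m\in\mathcal I$ we have $\partial_z^mF=0$. Expanding $f-F$ in monomials and using $\sum_{|m|=j}\binom{m'}m=\binom{|m'|}j$, we get
$$\sum_{m\in\mathcal I,\ |m|\le cp}\frac{\|\partial^mf\|^2}{m!}\le\epsilon\sum_{j\le cp}\binom Mj\le e^{-c_1k}\left(\frac{eM}{cp}\right)^{cp}.$$
Since $M/p$ tends to a positive constant, this is at most $e^{-cp}/2$ for small fixed $c$ and large $k$. Normalizing $f$ proves Theorem 2. The width is $\bar qk$, so the lower bound in Theorem 1(iii) follows. ∎

### S5 Proof of Theorem 3

The following lemma iterates an argument of Cordero-Erausquelin, Fradelizi and Maurey (2004), who treat $j=2$.

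**Lemma 1.** *Let $\nu$ have density $e^{-V}$ on $(x_-,x_+)$, with $V''\ge1$. Let $\mathcal R_j(f)$ be the squared $L^2(\nu)$ distance from $f$ to the polynomials of degree less than $j$. If $f\in C^1$ and $f'\in L^2(\nu)$, then $j\,\mathcal R_j(f)\le\|f'\|_\nu^2$ for all $j\ge1$.*

*Proof.* The case $j=1$ is the Brascamp–Lieb inequality. For $j\ge2$, let $r$ be the residual of $f$, and put $v(x)=e^{V(x)}\int_x^{x_+}re^{-V}$. Then $r=V'v-v'$, and
$$(v'^2+V''v^2)e^{-V}=r^2e^{-V}+(V'v^2e^{-V})'.$$
If $V'(x)>0$, convexity gives $\int_x^{x_+}e^{-V}\le e^{-V(x)}/V'(x)$. The Cauchy–Schwarz inequality then gives $(V'v^2e^{-V})(x)\le\int_x^{x_+}r^2e^{-V}$, and this is trivial if $V'(x)\le0$. Since $r$ has mean zero, we similarly have $-(V'v^2e^{-V})(x)\le\int_{x_-}^xr^2e^{-V}$. Integrating over increasing compact intervals yields $\|v'\|_\nu^2+\|v\|_\nu^2\le\|r\|_\nu^2$.

Fubini's theorem gives $\langle h,r\rangle_\nu=\langle h',v\rangle_\nu$ whenever $h\in C^1$ and $h'\in L^2(\nu)$. Absolute convergence follows from the case $j=1$, applied to a primitive of $|h'|$. In particular, $v$ is orthogonal to the polynomials of degree less than $j-1$.

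By induction $\|v'\|_\nu^2\ge(j-1)\|v\|_\nu^2$, so $j\|v\|_\nu^2\le\|r\|_\nu^2$. Finally $\|r\|_\nu^2=\langle f',v\rangle_\nu\le\|f'\|_\nu\|r\|_\nu/\sqrt j$. ∎

Subtracting a polynomial from $f$ gives $j\,\mathcal R_j(f)\le\mathcal R_{j-1}(f')$, where $\mathcal R_0$ is the squared norm. Consequently
$$\mathcal R_j(f)\le\frac{\|f^{(j)}\|_\nu^2}{j!},\qquad w_j:=\frac{\mathcal R_j(x^j)}{\mathcal R_{j-1}(x^{j-1})}\le j.\tag{10}$$
The orthonormal polynomials of $\nu$ satisfy $x\pi_j=\sqrt{w_{j+1}}\,\pi_{j+1}+c_j\pi_j+\sqrt{w_j}\,\pi_{j-1}$.

*Step 1: conditioning on $s$.* Let $\|\cdot\|_s$ be the norm for the product law of $x$ given $s$. Let $\pi_{m,s}$ be its tensor-product orthonormal polynomials, which form a basis and depend smoothly on $s$. Those with $m\notin\mathcal I$ span
$$\mathcal P=\operatorname{span}\{x^m:m\notin\mathcal I\},$$
a space that does not depend on $s$. Let $P_s$ be the orthogonal projection onto its closure.

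Applying (10) in one coordinate after another bounds the sum of the squared coefficients of $f$ over $m\ge\alpha$ by $\|\partial^\alpha f\|_s^2/\alpha!$. Summing over $\mathcal D$ and averaging gives
$$E\|f-P_sf\|_s^2\le S(f).\tag{11}$$
When $\pi_{m,s}$ with $m\in\mathcal I$ is multiplied by $x_l$, only the lowest term of the recurrence can leave $\mathcal I$. By (2) and (10), every polynomial $r$ with $P_sr=0$ satisfies
$$\sum_l\|P_s(x_lr)\|_s^2\le q\|r\|_s^2.\tag{12}$$

*Step 2: removing the conditioning.* Define $Tf=E\{(P_sf)(x)\mid x\}$. This is the compression to $L^2(\rho)$ of an orthogonal projection in the joint $L^2$ space, so $0\preceq T\preceq I$. We derive a quadratic inequality for $T$, in the spirit of the trickle-down arguments of Oppenheim (2018) and Anari, Koehler and Vuong (2024).

For a polynomial $f$, put $F(s,x)=(P_sf)(x)$ and $r=f-F$. The function $F(s,\cdot)$ varies smoothly in a fixed finite-dimensional subspace of $\mathcal P$. Differentiating the normal equations
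$$\int r(s,x)h(x)\exp\Big\{s^Tx-\sum_lV_l(x_l)\Big\}dx=0,\qquad h\in\mathcal P,$$
gives $\partial_{s_l}F=P_s(x_lr)$. Assumption 1 and (12) now yield
$$\langle f,(T-T^2)f\rangle=E\operatorname{Var}(F\mid x)\le\beta E|\nabla_sF|^2\le q\beta Er^2=q\beta\langle f,(I-T)f\rangle.$$
The exponential moment makes polynomials dense in $L^2(\rho)$. Hence $(I-T)(q\beta I-T)\succeq0$, and the spectrum of $T$ lies in $[0,q\beta]\cup\{1\}$.

If $Th=h$, then $h=P_sh$ for almost every $s$. Such an $h$ is a limit in $L^2_{\rm loc}(\mathcal X)$ of members of $\mathcal P$, and so belongs to $\mathcal F$. For admissible $f$, the spectral theorem and (11) give
$$(1-q\beta)\Delta(f)\le\langle f,(I-T)f\rangle\le S(f).\qquad∎$$

### S6 Proof of Theorem 4

Here $\mathcal F$ consists of the multilinear polynomials. Let $\rho_0=N(0,I)$, $G=\prod_lx_l$ and $\nu=G^2\rho_0$. Under the product probability measure $\nu$, the variables $1/x_l$ have mean zero and variance one. Multiplication by $G$ is an isometry from $L^2(\nu)$ to $L^2(\rho_0)$. It maps the multilinear polynomials in the $1/x_l$ onto $\mathcal F$.

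*Step 1: the design.* Fix a smooth odd $\varphi:\mathbb R\to[-1,1]$ that equals the sign function outside $[-1/2,1/2]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put $\psi(y)=\varphi(y/\delta)$, so that $E_\nu\psi'(x_1)^2<c_2\delta$ for an absolute constant $c_2$. For $A>0$ define
$$X=\frac1{\sqrt p}\sum_l\psi(x_l),\quad Y=\frac1{\sqrt p}\sum_l\frac1{x_l},\quad R=\frac1p\sum_l\psi'(x_l)^2,\quad W=A\chi(X)\chi\Big(\frac R{2c_2\delta}\Big).$$

Take $\rho=e^{-W}\rho_0$, omitting the normalizing constant, which cancels in (1). We have $|\nabla X|^2=R$, while $\nabla R$, $\nabla^2R$ and $\nabla^2X$ are uniformly $O(p^{-1/2})$ for fixed $\delta$. Hence
$$\|\nabla^2W\|_{\rm op}\le2c_2\|\chi''\|_\infty A\delta+o(1).$$
This is at most $\varepsilon$ for large $p$ if $\delta=c_3\varepsilon/A$ with a small absolute constant $c_3$.

*Step 2: the score.* Let $f=G\varphi(X)$. Then
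$$\frac{\partial_l^2f}G=\frac{\varphi'(X)}{\sqrt p}\Big\{\frac{2\psi'(x_l)}{x_l}+\psi''(x_l)\Big\}+\frac{\varphi''(X)}p\psi'(x_l)^2.$$
This vanishes unless $|X|\le1/2$. On that set, $W=A$ except on the event $R>c_2\delta$, whose $\nu$-probability tends to zero.

The average over $l$ of the squared braces converges in $L^1(\nu)$ to $E_{\rho_0}(2\psi'+x_1\psi'')^2=O(1/\delta)$. The last terms contribute $O(1/p)$ to the score. Therefore $\limsup_pS(f)\le c_4e^{-A}/\delta$, with $c_4$ absolute.

*Step 3: the distance.* Under $\nu$, $(X,Y)$ converges in law to a centered Gaussian pair $(X_\infty,Y_\infty)$. As $\delta\to0$, its variances tend to one and its covariance tends to $\sqrt{2/\pi}<1$.

Let $\Pi_p$ project $L^2(\nu)$ onto the multilinear polynomials in the $1/x_l$. We claim that every bounded continuous $\Phi$ satisfies
$$\|\Pi_p\Phi(X,Y)\|_\nu\longrightarrow\big\|E\{\Phi(X_\infty,Y_\infty)\mid Y_\infty\}\big\|_2.\tag{13}$$
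This is a limit theorem of the type proved by Dynkin and Mandelbaum (1983), and we verify it directly.

For $\Phi=e^{i(\lambda_1X+\lambda_2Y)}$, let $v$ be the variance of $\lambda_1X_\infty+\lambda_2Y_\infty$, and $\sigma$ its covariance with $Y_\infty$. The projection factorizes as
$$\Pi_p\Phi=\prod_l\Big\{1-\frac{v+o(1)}{2p}+\frac{i\sigma+o(1)}{\sqrt p\,x_l}\Big\},$$
with deterministic $o(1)$ terms. The inner product of two such projections tends to $\exp(-v/2-v'/2+\sigma\sigma')$, which is also the inner product of the two conditional expectations. This proves (13) for trigonometric polynomials. Their density in $L^2$ of the limit law, together with weak convergence, proves it in general.

Put $b_\pm(y)=\min\{1,(\pm y-1)_+\}$ and $m_\pm(y)=E\{b_\pm(X_\infty)\mid Y_\infty=y\}$, and choose
$$\Phi=b_+(X)m_-(Y)-b_-(X)m_+(Y).$$
Then $|\Phi|\le1$, we have $W=0$ wherever $\Phi\ne0$, and the limit in (13) is zero.

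Let $h$ be the $L^2(\rho)$ projection of $f$ onto $\mathcal F$. Since $0\le W\le A$, we have $\|h\|_{\rho_0}\le e^{A/2}$, and so $\langle h,G\Phi\rangle_{\rho_0}\to0$. Consequently
$$\Delta(f)^{1/2}\ge\langle f-h,G\Phi\rangle_{\rho_0}\longrightarrow2E\{m_+(Y_\infty)m_-(Y_\infty)\}.$$
For small $\delta$, the limit exceeds a positive absolute constant. Thus $\liminf_p\Delta(f)/S(f)\ge c_5\varepsilon e^A/A$ for large $A$, and this is unbounded. ∎

### S7 Proof of Theorem 5

The derivative reproducing property (Zhou, 2008) gives $\partial^\alpha f(x)=\langle f,\partial^\alpha K_x\rangle_K$ for $|\alpha|\le2$, so every $f\in\mathcal H_K$ is admissible. Let $T_\alpha=E(\partial^\alpha K_x\otimes\partial^\alpha K_x)$, let $\widehat T_\alpha$ be its empirical version, and put
$$Z=\sum_{1\le|\alpha|\le2}\frac{\|\widehat T_\alpha-T_\alpha\|_{\rm HS}}{\alpha!}.$$
Then $S_{\mathcal D}(f)\le\widehat S_{\mathcal D}(f)+Z\|f\|_K^2$ for all $f$ and $\mathcal D$.

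A second-moment calculation gives $EZ\le b/\sqrt n$, and changing one observation changes $Z$ by at most $2b/n$. By the bounded differences inequality, $Z\le b\{1+\sqrt{2\log(1/\delta)}\}/\sqrt n$ with probability at least $1-\delta$. Theorems 1 and 3 complete the proof. ∎
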